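\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}

\title{When does the Gini coefficient under thinning\\ determine a distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Report each of $X$ secondary cases independently with probability $p$, and regard the Gini coefficient of the reported count as a function of $p$. We ask whether this curve determines the law of $X$ among all count distributions with finite positive mean. It does if $\sum_n n^{-3/2}\log\Prob(X>n)=-\infty$. This is the exact threshold for tail bounds: below every non-increasing bound for which the series converges, there are two laws with the same curve and different extinction probabilities. The Poisson--Pareto and Poisson--lognormal laws are nevertheless determined, and so is a Baire-generic law. Finally, the curves of the sums of $n$ independent copies, with $n$ in a given set, determine every law of finite variance if and only if that set is infinite. If the set is sufficiently dense, for instance the primes, a finite mean is enough. The main tool is a representation of the Gini coefficient as an energy in four dimensions.
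\end{abstract}

\section{Introduction}

Contact tracing finds only some of the people whom a patient has infected. In the simplest model, each of the $X$ secondary cases is reported independently with probability $p$, and one observes the binomial thinning $p\circ X$. The same operation describes a control measure that prevents each transmission with probability $1-p$.

The variability of $X$ is commonly summarised by the parameter $k$ of a negative binomial model \cite{Lloyd}. Milewska, van der Hofstad and Zwart \cite{MHZ} proposed the Gini coefficient $G$ as a model-free replacement. They expressed it through the excess variable and through the Fourier transform, and studied it for a Poisson process evaluated at a Gamma time. The two summaries react differently to thinning: $k$ stays the same, whereas $G$ changes. A disease therefore has a whole \emph{Gini curve} $p\mapsto G(p\circ X)$, and it is natural to ask how much this curve says about $X$. If it equals the curve of a negative binomial law, must $X$ be negative binomial? Can two diseases be equally overdispersed at every reporting rate and still have different probabilities of a major outbreak?

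We show that both answers are yes, and we find the tail decay at which uniqueness is lost. We work with laws on $\mathbb{N}_0$ that have a finite positive mean. For a non-increasing $T\colon\mathbb{N}_0\to[0,1]$, every such law with $\Prob(X>n)=O(T(n))$ is determined by its Gini curve if and only if
\[
\sum_{n\geq1}\frac{\log(1/T(n))}{n^{3/2}}=\infty .
\]
Beyond this threshold the question has to be decided law by law. We give criteria that settle it, in the affirmative, for several standard heavy-tailed models. We also show that the ambiguity disappears once the curves of groups of $n$ index cases are known for enough $n$. If the variance is finite, any infinite set of group sizes will do, while no finite set suffices in general.

We are not aware of earlier work on this question. The closest inverse problem is that of Braverman, Mallows and Shepp \cite{BMS}, who asked whether the first absolute moments of a random walk determine its step distribution and gave examples in both directions. Our starting formula has a counterpart in quantum optics \cite{Hertz}; see Remark \ref{rem_optics}. It turns the question into the recovery of a real function from its absolute value. Distinct real characteristic functions with the same absolute value are classical \cite[Section XV.2a]{Feller}. To decide when this happens for Gini curves, we pass to rotation-invariant laws on $\mathbb{R}^4$, in the spirit of Kingman \cite{Kingman}, and use a product construction due to Ingham \cite{Ingham} and the gap theorem of Levinson and Beurling \cite{Koosis}.

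Section \ref{sec_rep} contains two representations of the Gini curve and the resulting uniqueness criteria. Section \ref{sec_examples} treats the negative binomial, mixed geometric, Poisson--Pareto and Poisson--lognormal distributions, and exhibits two laws with the same curve. Section \ref{sec_main} states the main results: the tail threshold in Theorem \ref{thm_tail}, the generic behavior in Theorem \ref{thm_generic}, and the result on groups in Theorem \ref{thm_groups}. Section \ref{sec_conclusion} concludes, and the Appendix proves the three main theorems.

\section{Representations of the Gini curve}\label{sec_rep}

Let $\M$ be the set of laws on $\mathbb{N}_0$ with finite positive mean. For $X$ with law in $\M$ we write $X\in\M$, $\mu=\E[X]$ and $f_X(s)=\E[s^X]$. A prime on a random variable denotes an independent copy. The Gini coefficient is
\begin{equation}\label{gini}
G(X)=\frac{\E|X-X'|}{2\mu}=1-\frac{\E[\min(X,X')]}{\mu}=1-\frac1\mu\sum_{j\geq0}\Prob(X>j)^2 .
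\end{equation}

\begin{definition}[Gini curve and twins]
Given $X\in\M$, let $p\circ X$ be conditionally $\mathrm{Bin}(X,p)$. The \emph{Gini curve} of $X$ is the function $p\mapsto G(p\circ X)$ on $(0,1]$. Two different laws in $\M$ with the same Gini curve are \emph{twins}. A law without a twin is \emph{determined}.
\end{definition}

Thus a determined law is unique in all of $\M$. Nothing beyond a finite positive mean is assumed about its competitors.

\subsection{Representation in terms of Laguerre polynomials}

The standard facts on special functions used below can be found in \cite[Chapters 10 and 18]{DLMF}. The Laguerre polynomials $L_j$ form an orthonormal basis of $L^2([0,\infty),e^{-y}\mathrm{d}y)$. They satisfy $L_j(0)=1$ and $|L_j(y)|\leq e^{y/2}$, and have Laplace transforms $w^{-1}(1-1/w)^j$. Define
\[
h_X(y)=\sum_{j\geq0}\Prob(X>j)L_j(y)=\mu\,\E[L_{X^*_d}(y)],\qquad y\geq0,
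\]
where $X^*_d$ is the discrete excess variable of \cite{MHZ}, with $\Prob(X_d^*=j)=\Prob(X>j)/\mu$. The function $h_X$ is continuous, $h_X(0)=\mu$, and termwise integration gives
\begin{equation}\label{laplace}
\int_0^\infty e^{-wy}h_X(y)\dd y=1-f_X(1-1/w),\qquad \operatorname{Re}w>\tfrac12 .
\end{equation}
In particular, $h_X$ determines the law of $X$.

\begin{theorem}[Laguerre representation]\label{thm_laguerre}
For $X\in\M$ and $0<p\leq1$,
\begin{equation}\label{laguerre}
G(p\circ X)=1-\frac1\mu\int_0^\infty e^{-y/p}\,h_X(y)^2\dd y .
\end{equation}
The Gini curves of $X,Y\in\M$ agree on some open interval if and only if they agree everywhere, and this happens if and only if $|h_X|=|h_Y|$.
\end{theorem}

\begin{proof}
For $p=1$, formula (\ref{laguerre}) is Parseval's identity applied to (\ref{gini}). Since $f_{p\circ X}(1-1/w)=f_X(1-p/w)$, equation (\ref{laplace}) gives $h_{p\circ X}(y)=p\,h_X(py)$. Applying the case $p=1$ to $p\circ X$ proves (\ref{laguerre}) in general.

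If two curves agree on an interval, then $h_X^2/\E[X]=h_Y^2/\E[Y]$ by uniqueness of Laplace transforms. At $y=0$ this reads $\E[X]=\E[Y]$, so $|h_X|=|h_Y|$. Conversely, $|h_X|=|h_Y|$ gives equal means and, by (\ref{laguerre}), equal curves.
\end{proof}

\begin{remark}\label{rem_optics}
Hertz, Lupu-Gladstein, Heshami and Goldberg \cite[Section VII]{Hertz} write the purity of an optical state under photon loss as a Laplace transform of its squared characteristic function. Formula (\ref{laguerre}) corresponds to the diagonal state whose photon number is $X_d^*$.
\end{remark}

\subsection{Representation in terms of a four-dimensional energy}

We need to know which changes of sign turn $h_X$ into the transform of another law. Let $N$ be a unit-rate Poisson process, and let $\nu\geq0$ be independent of it with mean $\mu\in(0,\infty)$. Put
\[
B(x)=\frac{J_1(2\sqrt x)}{\sqrt x}=\sum_{j\geq0}\frac{(-x)^j}{j!\,(j+1)!}.
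\]
If $U$ is uniform on the unit sphere of $\mathbb{R}^4$, then $\E[e^{2i\langle\xi,U\rangle}]=B(|\xi|^2)$. Moreover, $B^{(r)}(x)=(-1)^rx^{-(r+1)/2}J_{r+1}(2\sqrt x)$. Hence
\begin{equation}\label{Bfacts}
|B(x)|\leq1,\qquad |B^{(r)}(x)|\leq x^{-(r+1)/2},\qquad \int_0^\infty e^{-wy}\,xB(xy)\dd y=1-e^{-x/w}
\end{equation}
for $x>0$, $r\geq0$ and $\operatorname{Re}w>0$, the last identity by termwise integration. Comparing with (\ref{laplace}),
\begin{equation}\label{mixed}
h_{N(\nu)}(y)=\E[\nu B(\nu y)].
\end{equation}

\begin{theorem}[Energy representation]\label{thm_energy}
Let $\hat\nu$ have the size-biased law $x\Prob(\nu\in\mathrm{d}x)/\mu$, independently of $U$. Set $Z=\sqrt{\hat\nu}\,U$ and $W=Z+Z'$. Then, for $0<p\leq1$,
\[
G(p\circ N(\nu))=1-\mu\,\E\bigg[\frac{1-e^{-p|W|^2}}{|W|^2}\bigg].
\]
Two mixed Poisson laws in $\M$ have the same Gini curve if and only if they have the same mean and their vectors $W$ have the same law.
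\end{theorem}

\begin{proof}
Write $h=h_{N(\nu)}$. By (\ref{mixed}), $\E[e^{2i\langle\xi,Z\rangle}]=h(|\xi|^2)/\mu$. Since $W$ is rotation invariant,
\[
h(|\xi|^2)^2/\mu^2=\E[e^{2i\langle\xi,W\rangle}]=\E[B(|W|^2|\xi|^2)].
\]
Both claims now follow from Theorem \ref{thm_laguerre} and (\ref{Bfacts}).
\end{proof}

\begin{remark}
Newton's shell theorem in $\mathbb{R}^4$ states that
\begin{equation}\label{newton}
\E|z+rU|^{-2}=\max(|z|,r)^{-2}.
\end{equation}
It gives $G(\nu)=1-\mu\E|Z-Z'|^{-2}$. Thus $1-G(\nu)$ is $\mu$ times a Coulomb energy, and Poisson sampling smooths the Coulomb kernel at short distances.
\end{remark}

Every law in $\M$ can be reduced to the mixed Poisson case. Let $\Gamma_j$ be the sum of $j$ independent standard exponential variables, independent of $X$ and $N$.

\begin{lemma}\label{lem_gamma}
For $X\in\M$ we have $h_{N(\Gamma_X)}(y)=e^{-y}h_X(y)$. Hence $X$ and $Y$ are twins if and only if $N(\Gamma_X)$ and $N(\Gamma_Y)$ are twins. Moreover, $h_X$ is $C^1$ on $(0,\infty)$, and it is $C^\infty$ there if all moments of $X$ are finite.
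\end{lemma}

\begin{proof}
The generating function of $N(\Gamma_X)$ is $f_X(1/(2-s))$. At $s=1-1/w$ it equals $f_X(1-1/(w+1))$, so the first claim follows from (\ref{laplace}), and the second from Theorem \ref{thm_laguerre}. By (\ref{Bfacts}), the $r$th derivative of $y\mapsto\nu B(\nu y)$ is at most $(\nu/y)^{(r+1)/2}$ in absolute value. The last claim follows by differentiating (\ref{mixed}) under the expectation, with $\nu=\Gamma_X$.
\end{proof}

\subsection{Comparison of twins}

\begin{proposition}[Tails and moments of twins]\label{prop_tails}
If $N(\nu)$ and $N(\tilde\nu)$ are twins, then
\begin{equation}\label{tails}
\Prob(\tilde\nu>9x)\leq4\,\Prob(\nu>x)\qquad\text{for all large }x.
\end{equation}
Any twins $X,Y\in\M$ have the same integer moments, finite or infinite.
\end{proposition}

\begin{proof}
By Theorem \ref{thm_energy}, the means agree and $W\stackrel{d}{=}\tilde W$. Note that $\Prob(\nu>r^2)=\mu\E[|Z|^{-2};|Z|>r]$. If $|W|>2r$, then $|Z|>r$ or $|Z'|>r$. Conditioning on $Z$ and using (\ref{newton}),
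\[
\mu\E[|W|^{-2};|W|>2r]\leq2\mu\E[|W|^{-2};|Z|>r]\leq2\,\Prob(\nu>r^2).
\]
If $|\tilde Z|>3r$ and $|\tilde Z'|\leq r$, then $2r<|\tilde W|\leq\frac43|\tilde Z|$. Therefore
\[
\mu\E[|\tilde W|^{-2};|\tilde W|>2r]\geq\tfrac9{16}\,\Prob(|\tilde Z|\leq r)\,\Prob(\tilde\nu>9r^2).
\]
This proves (\ref{tails}) with $x=r^2$ as soon as $\Prob(|\tilde Z|\leq r)\geq8/9$.

Now take $\nu=\Gamma_X$ and $\tilde\nu=\Gamma_Y$. By (\ref{tails}) and symmetry, $\E[\nu^m]$ and $\E[\tilde\nu^m]$ are finite together. If they are finite, the derivative of order $m-1$ of (\ref{mixed}) at $0$ is $(-1)^{m-1}\E[\nu^m]/m!$. The two transforms agree near $0$, where both are positive, so $\E[\nu^m]=\E[\tilde\nu^m]$. It remains to note that $\E[\Gamma_X^m]=\E[X(X+1)\cdots(X+m-1)]$.
\end{proof}

\begin{proposition}[Branch point]\label{prop_branch}
For twins $X,Y$, let $a=\inf\{y:h_X(y)\neq h_Y(y)\}$. Then $0<a<\infty$ and $h_X(a)=h_X'(a)=0$. If all moments of $X$ are finite, then all derivatives of $h_X$ vanish at $a$. Consequently, $X\in\M$ is determined if
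\begin{enumerate}[(a)]
\item $h_X$ and $h_X'$ have no common zero in $(0,\infty)$, or
\item all moments of $X$ are finite and $h_X$ is real-analytic on $(0,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The transforms differ somewhere but agree near $0$, so $0<a<\infty$. Suppose that both are $C^r$ near $a$. They agree on $[0,a]$, so they have the same Taylor polynomial $Q$ of degree $r$ at $a$. Wherever they differ, their sum is zero. Thus the zeros of $h_X+h_Y$ accumulate at $a$, which forces $2Q=0$. By Lemma \ref{lem_gamma} we can always take $r=1$. If all moments of $X$ are finite, then so are those of $Y$ by Proposition \ref{prop_tails}, and $r$ is arbitrary.
\end{proof}

\section{Gini curve for various distributions}\label{sec_examples}

We first apply the two criteria to common models for the number of secondary cases, and then construct twins.

\subsection{Negative binomial distribution}

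Let $\nu$ be Gamma distributed with shape $k$ and mean $\mu$. Expanding (\ref{mixed}) gives the entire function
\[
h_{N(\nu)}(y)=\mu\;{}_1F_1(k+1;2;-\mu y/k).
\]
By criterion (b), a law in $\M$ whose Gini curve matches that of a negative binomial law on an interval of reporting rates is that negative binomial law. The same holds for the Poisson law, with $h_X(y)=\mu B(\mu y)$, and for laws of finite support, for which $h_X$ is a polynomial.

\subsection{Mixed geometric distributions}

Let $X$ be conditionally geometric on $\mathbb{N}_0$ with random mean $M$, where $0<\E[M]<\infty$. Then (\ref{laplace}) gives $h_X(y)=\E[Me^{-My}]>0$. By criterion (a), $X$ is determined, however heavy the tail of $M$ is.

\subsection{Poisson--Pareto distribution}

\begin{proposition}
If $\nu$ has density $\alpha x_m^\alpha x^{-\alpha-1}$ on $(x_m,\infty)$, with $\alpha>1$, then $N(\nu)$ is determined.
\end{proposition}

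\begin{proof}
Substituting $u=2\sqrt{xy}$ in (\ref{mixed}),
\[
h_{N(\nu)}(y)=\alpha(4x_m)^\alpha y^{\alpha-1}I(2\sqrt{x_my}),\qquad I(v)=\int_v^\infty u^{-2\alpha}J_1(u)\dd u .
\]
If criterion (a) fails, then $I(v)=J_1(v)=0$ for some $v>0$. Since $(J_0^2+J_1^2)'(u)=-2J_1(u)^2/u$, we have $|J_0(u)|<|J_0(v)|$ for all $u>v$. Integrating by parts with $J_0'=-J_1$,
\[
I(v)=2\alpha\int_v^\infty u^{-2\alpha-1}\big(J_0(v)-J_0(u)\big)\dd u\neq0,
\]
which is a contradiction.
\end{proof}

\subsection{Poisson--lognormal distribution}

If $\nu$ is lognormal, then so is $\hat\nu$, and $h_{N(\nu)}(e^s)=\mu\E[B(e^{s+\log\hat\nu})]$. This is the convolution of a bounded function with a Gaussian density, so it is real-analytic in $s$. By criterion (b), $N(\nu)$ is determined.

Other mixing laws have the same moments as $\nu$ \cite{Heyde}, and they produce other count distributions with the same moments as $N(\nu)$. In view of Proposition \ref{prop_tails}, the Gini curve thus carries strictly more information than the moment sequence.

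\subsection{A pair of twins}\label{sec_pair}

\begin{lemma}\label{lem_pair}
Let $\Xi$ be a rotation-invariant random vector in $\mathbb{R}^4$ with $|\Xi|\leq\varepsilon<\frac12$. Define $g$ by $g(|z|^2)=c\,\E[e^{2i\langle\Xi,z\rangle}]$, where $c>0$. Assume that $g\geq0$ and that $\mu=\int_0^\infty xg(x)\dd x$ satisfies $\mu\varepsilon^2\leq\frac12$. Then there are random variables $\nu_\pm$ with densities $g(x)(1\pm B(x))$ on $(0,\infty)$ and their remaining mass at $0$. The counts $X_\pm=N(\nu_\pm)$ are twins with mean $\mu$, and
\[
h_{X_\pm}=h_0\pm h_1,
\]
where $h_0,h_1\geq0$ are non-zero and supported in $[0,\varepsilon^2]$ and $[(1-\varepsilon)^2,(1+\varepsilon)^2]$, respectively. Moreover, $f_{X_+}<f_{X_-}$ on $[0,1)$.
\end{lemma}

\begin{proof}
In polar coordinates,
\[
\int_0^\infty xB(x|\xi|^2)u(x)\dd x=\frac1{\pi^2}\int_{\mathbb{R}^4}e^{-2i\langle\xi,z\rangle}u(|z|^2)\dd z .
\]
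Call this $h_0(|\xi|^2)$ for $u=g$, and $h_1(|\xi|^2)$ for $u=gB$. By Fourier inversion, these are positive multiples of the densities of $\Xi$ and of $\Xi+U$, with $U$ independent of $\Xi$. This gives their signs and supports.

By (\ref{Bfacts}), $h_0\leq\mu$ and
\[
\int_0^\infty g(x)(1-e^{-x/w})\dd x=\int_0^\infty e^{-wy}h_0(y)\dd y\leq\mu\varepsilon^2,\qquad w>0.
\]
Letting $w\downarrow0$ gives $\int g\leq\frac12$. Since $0\leq1\pm B\leq2$, the variables $\nu_\pm$ exist, and (\ref{mixed}) gives $h_{X_\pm}=h_0\pm h_1$. The supports are disjoint, so $|h_{X_+}|=|h_{X_-}|$ and $h_{X_\pm}(0)=\mu$. Finally, by (\ref{laplace}),
\[
f_{X_-}(s)-f_{X_+}(s)=2\int_0^\infty e^{-y/(1-s)}h_1(y)\dd y>0.\qedhere
\]
\end{proof}

For an explicit example, let $\Xi$ be the sum of four independent copies of $U/10$. Then $g(x)=cB(x/100)^4=O(x^{-3})$. For small $c>0$, the mixing densities
\begin{equation}\label{example}
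c\,B(x/100)^4\,\big(1\pm B(x)\big),
\end{equation}
each completed by an atom at $0$, give the same Gini coefficient at every reporting rate.

\section{Applications to superspreading}\label{sec_main}

In the branching process with offspring $X$, the mean $\mu$ is the reproduction number $R_0$, and the extinction probability is the smallest fixed point of $f_X$ in $[0,1]$. Twins have the same $R_0$ and the same variance. However, if $\mu>1$ in Lemma \ref{lem_pair}, then the extinction probabilities $q_\pm$ satisfy $f_{X_+}(q_-)<f_{X_-}(q_-)=q_-$, and hence $q_+<q_-$. In this section we establish how heavy the tail must be for this to occur, how common twins are, and what further information separates them. The proofs are in the Appendix.

\subsection{Tail behavior}

\begin{theorem}[Exact tail threshold]\label{thm_tail}
Let $T\colon\mathbb{N}_0\to[0,1]$ be non-increasing, and put
\[
\Sigma(T)=\sum_{n\geq1}n^{-3/2}\log(1/T(n))\in[0,\infty].
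\]
\begin{enumerate}[(i)]
\item If $\Sigma(T)=\infty$, then every $X\in\M$ with $\Prob(X>n)=O(T(n))$ is determined.
\item If $\Sigma(T)<\infty$, then for every $\mu>0$ there are mixed Poisson twins $X_\pm$ with mean $\mu$ and $\Prob(X_\pm>n)=O(T(n))$, whose extinction probabilities differ if $\mu>1$. Given $K\in\mathbb{N}$, they can be chosen so that the sums of $n$ independent copies of $X_+$ and of $X_-$ are also twins for every $n\leq K$.
\end{enumerate}
\end{theorem}

For example, the tail bound $\exp(-\sqrt n/(\log n)^\beta)$ guarantees uniqueness if and only if $\beta\leq1$.

\begin{remark}
The scale $e^{-\sqrt n}$ is familiar from the Stieltjes moment problem, but part (i) does not follow from moment determinacy. Let $n_1=2$ and $n_{j+1}=2^{n_j}$, put $\Prob(X=n_j)=n_j^{-3/2}$, and place the remaining mass at $0$. The variance is infinite. Yet $\log(1/\Prob(X>n_j))$ is of order $n_j$, so the series diverges and $X$ is determined.
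\end{remark}

\subsection{Generic behavior}

Equip $\M$ with the metric $d(X,Y)=\sum_j j\,|\Prob(X=j)-\Prob(Y=j)|$. Convergence in $d$ is convergence in distribution together with convergence of the means.

\begin{theorem}[Twins are dense but meagre]\label{thm_generic}
The determined laws contain a dense $G_\delta$ subset of $\M$. On the other hand, every non-empty open subset of $\M$ contains a continuum of laws with a common Gini curve.
\end{theorem}

In particular, although a negative binomial law is determined, there are twins arbitrarily close to it.

\subsection{Groups of index cases}

Let $S_n(X)$ be the sum of $n$ independent copies of $X$, that is, the number of cases caused by $n$ index cases. In the negative binomial model, grouping multiplies the shape of the Gamma time by $n$, and thinning multiplies its scale by $p$. Thus $(n,p)\mapsto G(p\circ S_n(X))$ is the model-free version of the two-parameter function studied in \cite[Section 4]{MHZ}. This function determines every law in $\M$, and a sparse set of group sizes is already enough.

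\begin{theorem}[Uniqueness from groups]\label{thm_groups}
Let $X,Y\in\M$ and $\mathcal{N}\subseteq\mathbb{N}$. Suppose that $S_n(X)$ and $S_n(Y)$ have the same Gini curve for every $n\in\mathcal{N}$. Then $X\stackrel{d}{=}Y$ under either of the following conditions:
\begin{enumerate}[(i)]
\item $\limsup_{K\to\infty}|\mathcal{N}\cap[1,K]|/\sqrt K=\infty$;
\item $\mathcal{N}$ is infinite and $\E[X^2]<\infty$.
\end{enumerate}
For every finite $\mathcal{N}$, the conclusion fails for some $X,Y$ with all moments finite.
\end{theorem}

\section{Conclusion}\label{sec_conclusion}

Unlike $k$, the Gini coefficient depends on the reporting rate, and this dependence is highly informative. Among count distributions with finite positive mean, it determines every integer moment. It determines the entire law under the tail condition of Theorem \ref{thm_tail}, and also for the mixed geometric, Poisson--Pareto and Poisson--lognormal models. The only information it can lose is the sign of $h_X$, but this loss can change the probability of a major outbreak.

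Our results concern exact curves and make no claim about estimation from finite samples. We also leave open whether the variance assumption in Theorem \ref{thm_groups}(ii) can be dropped for sets that are too sparse for condition (i).

\appendix
\section{Proofs of the main theorems}

We use two elementary observations. First, since $f_{S_n(X)}=f_X^n$, equation (\ref{laplace}) gives
\begin{equation}\label{sums}
h_{S_n(X)}=\sum_{j=1}^n(-1)^{j-1}\binom nj h_X^{*j},
\end{equation}
where $*$ is convolution on $[0,\infty)$. Second, if $\omega\geq0$ is non-decreasing, then $2\omega(x)x^{-1/2}\leq\int_x^\infty\omega(u)u^{-3/2}\dd u$. Hence
\begin{equation}\label{growth}
\int_1^\infty\omega(x)x^{-3/2}\dd x<\infty\quad\Longrightarrow\quad\omega(x)=O(\sqrt x).
\end{equation}

\subsection{Proof of Theorem \ref{thm_tail}}

Part (i) relies on the following classical result; see \cite[Chapter VII]{Koosis}.

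\begin{proposition}[Levinson, Beurling]\label{prop_gap}
Let $\eta$ be a finite signed measure on $\mathbb{R}$ such that
\[
\int_1^\infty r^{-2}\log|\eta|\big((r,\infty)\big)\dd r=-\infty.
\]
If the Fourier transform of $\eta$ vanishes on an interval of positive length, then $\eta=0$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm_tail}(i)]
Put $\omega(x)=-\log\Prob(X>x)$, so that $\int_1^\infty\omega(x)x^{-3/2}\dd x=\infty$. The integral also diverges for $\omega_1(x)=\min(\omega(x),x)$. Indeed, otherwise (\ref{growth}) would give $\omega_1(x)=\omega(x)$ for all large $x$.

Suppose that $Y$ is a twin of $X$, and let $\nu=\Gamma_X$ and $\tilde\nu=\Gamma_Y$. Since $\E[e^{\Gamma_j/2}]=2^j$,
\[
\Prob(\nu>4x)\leq\Prob(X>x)+2^xe^{-2x}\leq2e^{-\omega_1(x)}.
\]
By Lemma \ref{lem_gamma} and (\ref{tails}), for all large $x$,
\begin{equation}\label{bothtails}
\Prob(\nu>36x)+\Prob(\tilde\nu>36x)\leq10e^{-\omega_1(x)}.
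\end{equation}
Let $\Theta$ be an independent uniform angle, and set $V=2\sqrt\nu\cos\Theta$ and $\tilde V=2\sqrt{\tilde\nu}\cos\Theta$. The derivative of $J_0(2\sqrt x)$ is $-B(x)$, so (\ref{mixed}) and Lemma \ref{lem_gamma} give
\[
\E[e^{i\theta V}]=\E[J_0(2\theta\sqrt\nu)]=1-\int_0^{\theta^2}e^{-y}h_X(y)\dd y,
\]
and likewise for $\tilde V$ and $h_Y$.

Let $\eta$ be the difference of the laws of $V$ and $\tilde V$. Its Fourier transform is not identically zero, but it vanishes on $[-\sqrt a,\sqrt a]$, with $a>0$ from Proposition \ref{prop_branch}. By (\ref{bothtails}), $|\eta|((r,\infty))\leq10e^{-\omega_1(r^2/144)}$ for large $r$, and
\[
\int_{12}^\infty\frac{\omega_1(r^2/144)}{r^2}\dd r=\frac1{24}\int_1^\infty\frac{\omega_1(x)}{x^{3/2}}\dd x=\infty.
\]
This contradicts Proposition \ref{prop_gap}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tail}(ii)]
Fix $0<\varepsilon<1/(6K)$ with $\mu\varepsilon^2\leq\frac12$. Put $\omega(x)=\log(1/T(\lfloor x\rfloor))$ and
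\[
\Omega(r)=\omega(4r^2)+6\log(1+r),\qquad r_j=\inf\{r\geq1:\Omega(r)\geq j\}.
\]
Since $\Sigma(T)<\infty$,
\[
\sum_{j\geq1}\frac1{r_j}=\int_1^\infty\frac{\lfloor\Omega(r)\rfloor}{r^2}\dd r<\infty.
\]
Choose $j_0$ with $2e\sum_{j>j_0}1/r_j\leq\varepsilon$. Following Ingham \cite{Ingham}, take independent copies $U_j,U_j'$ of $U$ and set $\Xi=\sum_{j>j_0}(e/r_j)(U_j+U_j')$. Then $|\Xi|\leq\varepsilon$, and the function $g$ of Lemma \ref{lem_pair} is
\[
g(x)=c\prod_{j>j_0}B(e^2x/r_j^2)^2\geq0.
\]
Every factor is at most $1$. If $x=r^2\geq1$ and $j_0<j\leq\Omega(r)$, then $r_j\leq r$, so the $j$th factor is at most $e^{-2}$ by (\ref{Bfacts}). Consequently,
\begin{equation}\label{gbound}
g(x)\leq c\,e^{j_0+1}e^{-\Omega(\sqrt x)}\leq c\,e^{j_0+1}(1+x)^{-3}e^{-\omega(4x)},\qquad x\geq1.
\end{equation}
Also, $g$ is continuous with $g(0)=c$. We can therefore choose $c$ so that $\int xg(x)\dd x=\mu$. Lemma \ref{lem_pair} provides twins $X_\pm=N(\nu_\pm)$ with mean $\mu$. For $\mu>1$ their extinction probabilities differ, as shown at the start of Section \ref{sec_main}.

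For $n\geq4$, the bound (\ref{gbound}) and the exponential Markov inequality give
\[
\Prob(X_\pm>n)\leq2\int_{n/4}^\infty g(x)\dd x+\Prob(N(n/4)>n)\leq Ce^{-\omega(n)}+e^{-n/2}.
\]
By (\ref{growth}), this is $O(T(n))$.

Finally, let $n\leq K$, substitute $h_{X_\pm}=h_0\pm h_1$ in (\ref{sums}), and expand. A convolution of at most $K$ factors, exactly $m$ of which equal $h_1$, is supported in $I_m=[m-3K\varepsilon,m+3K\varepsilon]$. These intervals are disjoint. On $I_m$ we have $h_{S_n(X_-)}=(-1)^mh_{S_n(X_+)}$, and outside their union both functions vanish. By Theorem \ref{thm_laguerre}, the two sums have the same Gini curve. Their laws differ because $f_{X_+}^n<f_{X_-}^n$ on $[0,1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_generic}}

We first show that a law with a polynomial lower bound on its probabilities admits all small smooth perturbations of its transform away from $0$. Let $A\psi=-e^y(ye^{-y}\psi')'$ be the Laguerre operator, so that $AL_j=jL_j$. Write $\|\psi\|$ for the norm of $(1+A)^3\psi$ in $L^2(e^{-y}\mathrm{d}y)$.

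\begin{proposition}\label{prop_perturb}
Let $X\in\M$ satisfy $\Prob(X=j)\geq\delta(1+j)^{-3}$ for all $j\geq0$. Let $\psi$ be real and smooth, vanish near $0$, and have derivatives of at most polynomial growth. If $\|\psi\|\leq\delta/9$, then there is $Y\in\M$ with $h_Y=h_X+\psi$ and $d(X,Y)\leq9\|\psi\|$.
\end{proposition}

\begin{proof}
Let $c_j=\int_0^\infty\psi L_je^{-y}\dd y$ and $c_{-1}=0$. Integration by parts shows that $(1+j)^3c_j$ is the $j$th Laguerre coefficient of $(1+A)^3\psi$, so $|c_j|\leq\|\psi\|(1+j)^{-3}$. Thus $\sum_jc_jL_j$ converges to $\psi$ locally uniformly, and $|c_{j-1}-c_j|\leq9\|\psi\|(1+j)^{-3}$. It follows that
\[
\Prob(Y=j)=\Prob(X=j)+c_{j-1}-c_j
\]
defines a probability law with $\Prob(Y>j)=\Prob(X>j)+c_j$. Hence $h_Y=h_X+\psi$, and $\E[Y]=\E[X]$ because $\psi(0)=0$. The bound on $d$ follows from $\sum_jj(1+j)^{-3}<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_generic}]
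By Lemma \ref{lem_gamma}, $e^{-y}h_X(y)=\sum_j\Prob(X=j)\phi_j(y)$ with $\phi_j(y)=\E[\Gamma_jB(\Gamma_jy)]$. By (\ref{Bfacts}), $|\phi_j(y)|\leq j$ and $|\phi_j'(y)|\leq j/y$. Hence $h_X$ and $h_X'$ depend continuously on $X$, uniformly on $[1/m,m]$. The laws for which they have no common zero in $[1/m,m]$ thus form an open set, and criterion (a) defines a $G_\delta$ set of determined laws.

This set is dense. Mixing $X$ with the point mass at $1$, with weights $1-t$ and $t$, gives the transform $(1-t)h_X+t$. It violates (a) only if $-t/(1-t)$ is a critical value of the $C^1$ function $h_X$. By Sard's theorem, such $t$ form a null set.

For the second claim, let $X_1$ be the equal mixture of the twins in (\ref{example}). Then $h_{X_1}=h_0$ vanishes on $[1,\infty)$, and $\Prob(X_1=j)\geq\E[g(\Gamma_{j+1})]>0$. As $x\to\infty$,
\[
x^3g(x)=c'\cos^4(\sqrt x/5-3\pi/4)+o(1),\qquad c'>0,
\]
while $\sqrt{\Gamma_{j+1}}-\sqrt j$ has a non-degenerate normal limit. Fatou's lemma, applied along subsequences on which $\sqrt j/5$ converges modulo $2\pi$, gives $\liminf_jj^3\Prob(X_1=j)>0$.

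Laws of finite support are dense in $\M$. A given non-empty open set therefore contains a mixture $X$ of such a law with $X_1$, in which $X_1$ has positive weight. This $X$ satisfies the hypothesis of Proposition \ref{prop_perturb} for some $\delta>0$, and $h_X$ is a polynomial on $[1,\infty)$. Take a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and a smooth $b\not\equiv0$ supported in $(0,1)$. For $R\geq2$ and signs $s_1,s_2,\ldots\in\{-1,1\}$, put
\[
\psi(y)=-h_X(y)\chi(y-R)+\sum_{m\geq1}s_m\,b(y-R-m).
\]
The function $(1+A)^3\psi$ vanishes on $[0,R]$ and is bounded by a polynomial that depends neither on $R$ nor on the signs. Hence $\|\psi\|\to0$ as $R\to\infty$, uniformly in the signs. For one sufficiently large $R$, all the functions $h_X+\psi$ are therefore transforms of laws in the open set. They are pairwise different and have the same absolute value, so Theorem \ref{thm_laguerre} completes the proof.
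\end{proof}

\subsection{Proof of Theorem \ref{thm_groups}}

We need one auxiliary result. It is related to the problem of generators of convolution algebras studied in \cite{GN}; we give a direct proof.

\begin{proposition}\label{prop_powers}
Let $h=h_{N(\nu)}$ with $0<\E[\nu]=\mu<\infty$, and let $a>0$. Then $h^{*j}(a)\neq0$ for some $j\geq2$.
\end{proposition}

\begin{proof}
Put $\Lambda(z)=1-\E[e^{-z\nu}]$ for $\operatorname{Re}z\geq0$. Its derivative $\E[\nu e^{-z\nu}]$ is continuous on this closed half-plane, is bounded by $\mu$, and equals $\mu$ at $0$. Choose $\delta>0$ such that $\operatorname{Re}\Lambda'>0$ on $D=\{z:|z-\delta|\leq\delta\}$. Integrating $\Lambda'$ along segments shows that $\Lambda$ is injective on $D$. Thus $\Lambda(D)$ is a closed Jordan domain, and $(z/\Lambda(z))^2$ is continuous on $D$ and analytic in its interior.

By Mergelyan's theorem \cite[Theorem 20.5]{Rudin}, a function that is continuous on a closed Jordan domain and analytic inside is a uniform limit of polynomials. Hence there are polynomials $Q_m$ such that
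\[
Q_m(\Lambda(z))\to(z/\Lambda(z))^2\qquad\text{uniformly on }D.
\]
The Laplace transform of $h$ is $H(w)=\Lambda(1/w)$, and $|H(w)|\leq\mu/|w|$. On the line $\operatorname{Re}w=1/(2\delta)$ we have $1/w\in D$. Laplace inversion along this line gives the absolutely convergent integrals
\[
h^{*j}(a)=\frac1{2\pi i}\int e^{aw}H(w)^j\dd w,\qquad j\geq2.
\]
If they all vanish, then
\[
0=\frac1{2\pi i}\int e^{aw}H(w)^2Q_m(H(w))\dd w\longrightarrow\frac1{2\pi i}\int\frac{e^{aw}}{w^2}\dd w=a,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_groups}]
The claim about finite sets is Theorem \ref{thm_tail}(ii) with $T(n)=e^{-n^{1/3}}$.

For the rest, suppose that the laws of $X$ and $Y$ differ. The map $X\mapsto N(\Gamma_X)$ is injective on laws, commutes with independent sums and preserves finiteness of the variance. By Lemma \ref{lem_gamma}, we may therefore assume that $X=N(\nu)$ and $Y=N(\tilde\nu)$. Write $h_n=h_{S_n(X)}$, $\tilde h_n=h_{S_n(Y)}$ and $u=h_X-h_Y$. Factoring $f_Y^n-f_X^n$ in (\ref{laplace}) gives
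\[
h_n-\tilde h_n=nu+\kappa_n*u
\]
for a continuous function $\kappa_n$. By Gronwall's inequality, the left side vanishes on an interval $[0,b]$ if and only if $u$ does. So, for $n\in\mathcal{N}$, the sums are twins whose branch point $a$ does not depend on $n$. By Proposition \ref{prop_branch}, $a>0$ and
\begin{equation}\label{double}
h_n(a)=h_n'(a)=0\qquad\text{for all }n\in\mathcal{N}.
\end{equation}

\emph{Case (i).} Consider
\[
\Phi(z)=\sum_{j\geq1}(-1)^{j-1}\binom zj h_X^{*j}(a),\qquad z\in\mathbb{C}.
\]
Since $|h_X|\leq\mu$ by (\ref{mixed}), we have
\[
|h_X^{*j}(a)|\leq\frac{\mu^ja^{j-1}}{(j-1)!}\leq\frac{(2\mu a)^j}{a\,j!},\qquad
\bigg|\binom zj\bigg|\leq\frac{(|z|+j)^j}{j!}\leq2^j\bigg(\frac{|z|^j}{j!}+e^j\bigg).
\]
As $\sum_jx^j/(j!)^2\leq e^{2\sqrt x}$, the function $\Phi$ is entire and $|\Phi(z)|\leq Ce^{C\sqrt{|z|}}$. By Jensen's formula, either $\Phi\equiv0$, or $\Phi$ has $O(\sqrt K)$ zeros in $|z|\leq K$. By (\ref{sums}), $\Phi(n)=h_n(a)$, so (\ref{double}) and condition (i) exclude the second option. Evaluating $\Phi$ at $1,2,3,\ldots$ now gives, successively, $h_X^{*j}(a)=0$ for every $j$. This contradicts Proposition \ref{prop_powers}.

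\emph{Case (ii).} Let $\nu_n$ be the sum of $n$ independent copies of $\nu$, and put $R_n=2\sqrt{a\nu_n}$ and $\rho_n=2\sqrt{a\mu n}$. By (\ref{mixed}),
\[
yh_n(y)=\E[\sqrt{\nu_ny}\,J_1(2\sqrt{\nu_ny})],\qquad (yh_n(y))'=\E[\nu_nJ_0(2\sqrt{\nu_ny})].
\]
For $n\in\mathcal{N}$, equation (\ref{double}) therefore gives
\[
\E\big[(R_n/\rho_n)^{1/2}\sqrt{R_n}\,J_1(R_n)\big]=\E\big[(R_n/\rho_n)^{3/2}\sqrt{R_n}\,J_0(R_n)\big]=0.
\]
By the law of large numbers, both powers of $R_n/\rho_n$ tend to $1$ in $L^1$. The function $\sqrt{\pi x/2}\,(J_0(x)+iJ_1(x))$ is bounded on $[0,\infty)$ and equals $e^{i(x-\pi/4)}+o(1)$ as $x\to\infty$. It follows that $\E[e^{iR_n}]\to0$ along $\mathcal{N}$.

On the other hand, with $v=\operatorname{Var}(\nu)<\infty$, the central limit theorem shows that
\[
R_n-\rho_n=\frac{2\sqrt a\,(\nu_n-n\mu)}{\sqrt{\nu_n}+\sqrt{n\mu}}
\]
converges in distribution to a centered normal law with variance $av/\mu$. Hence $|\E[e^{iR_n}]|\to e^{-av/(2\mu)}>0$, which is a contradiction.
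\end{proof}

\begin{thebibliography}{99}

\bibitem{BMS} M.~Sh. Braverman, C.~L. Mallows and L.~A. Shepp. Characterization of probability law by absolute moments of its partial sums. \emph{Teor. Veroyatnost. i Primenen.} 40 (1995), 270--285.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{GN} J.~I. Ginsberg and D.~J. Newman. Generators of certain radical algebras. \emph{J. Approx. Theory} 3 (1970), 229--235.

\bibitem{Hertz} A. Hertz, N. Lupu-Gladstein, K. Heshami and A.~Z. Goldberg. Equalities and inequalities from entanglement, loss, and beam splitters. arXiv:2501.02047, 2025.

\bibitem{Heyde} C.~C. Heyde. On a property of the lognormal distribution. \emph{J. Roy. Statist. Soc. Ser. B} 25 (1963), 392--393.

\bibitem{Ingham} A.~E. Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.} 9 (1934), 29--32.

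\bibitem{Kingman} J.~F.~C. Kingman. Random walks with spherical symmetry. \emph{Acta Math.} 109 (1963), 11--53.

\bibitem{Koosis} P. Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.

\bibitem{Lloyd} J.~O. Lloyd-Smith, S.~J. Schreiber, P.~E. Kopp and W.~M. Getz. Superspreading and the effect of individual variation on disease emergence. \emph{Nature} 438 (2005), 355--359.

\bibitem{MHZ} M. Milewska, R. van der Hofstad and B. Zwart. Two more ways of spelling Gini coefficient with applications. arXiv:2201.12298, 2022.

\bibitem{DLMF} F.~W.~J. Olver, D.~W. Lozier, R.~F. Boisvert and C.~W. Clark (eds.). \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Rudin} W. Rudin. \emph{Real and Complex Analysis}, 3rd ed. McGraw--Hill, 1987.

\end{thebibliography}

\end{document}
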